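# Local Maxima, Cold Starts and Polynomial-Time Estimation for Spectral Covariance Models on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric models for isotropic covariance functions on spheres are fitted through a likelihood that is not concave and involves badly conditioned matrices. We give computational guarantees for models with $k$ spectral terms and $m$ Gaussian replicates. The loss is relative and summed over the sites. The rates quoted here assume a correct model and omit logarithms.

Every local maximum of the likelihood attains the rate $k/m$ in two situations: when $m$ exceeds $k$ by a logarithmic factor, and, even for $m=1$, when the sites resolve the spherical harmonics in the model. Under a Dirichlet stick-breaking prior, a small-step Metropolis chain started at the prior mean reaches the same accuracy in polynomial time, provided the true coefficients have bounded sum and are at most exponentially small. For arbitrary sites and any $m$, a more concentrated prior gives the rate $k^2/m$. Finally, given bounds on the true eigenvalues, which enter only logarithmically, every linear covariance model can be estimated in polynomial time at rate $k^{3/2}/m$. The rate improves to $k/m$ with logarithmically many replicates.

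**Keywords:** computational complexity, Markov chain Monte Carlo, Schoenberg coefficients, spheres, variance components.

## 1 Introduction

A nonparametric covariance model is useful only if it can be fitted. This paper asks whether the numerical procedures available for such models find covariances close to the true one.

### 1.1 Context and State of the Art

Porcu, Bissiri, Tagle, Soza and Quintana (2021) put a stick-breaking prior on the Schoenberg coefficients of a correlation function on the sphere. They study its support and the existence of the posterior. In computations they keep between 30 and 100 coefficients and run a Markov chain, whose output is assessed by simulation.

There are two obstacles to a theoretical guarantee. First, Gaussian covariance likelihoods can be multimodal (Warnes and Ripley, 1987), and exhaustive search takes time exponential in the number of coefficients. Second, prediction depends on the small eigenvalues of the covariance matrix. Unweighted least squares is easy to compute, but its bounds in relative error contain powers of the condition number. That number is enormous for dense sites or smooth fields.

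### 1.2 Computation for Covariance Models: Literature Review

A truncated Schoenberg expansion is a linear covariance model in the sense of Anderson (1973). The closest earlier result is that of Zwiernik, Uhler and Richards (2017). They find a region on which the log-likelihood is concave and which contains the true covariance with high probability. Their argument needs more replicates than sites. Busbib and Wiesel (2025) exclude spurious stationary points in the population limit of a Toeplitz model. The population version of our basic inequality is an elementary fact of the same kind.

Jambulapati et al. (2023) recover combinations of positive semidefinite matrices in relative error, given access to matrix–vector products. For recent nonparametric fits of isotropic covariances, see Siriwardana et al. (2026).

Polynomial-time results for posteriors that are not log-concave often use a good starting point (Nickl and Wang, 2024), and chains without one can fail (Bandeira et al., 2023). Liu et al. (2024) show, in other problems, that a chain can be statistically useful before it mixes. We take that point of view.

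We also borrow four devices:

- gamma priors that repel the boundary (Chung et al., 2013);
- recursive preconditioning (Kamath et al., 2019);
- trimming controlled by a volume argument (Dunagan and Vempala, 2004);
- added noise to permit the reuse of data (Dwork et al., 2015; Russo and Zou, 2016).

### 1.3 Our contribution

In this summary the model is correct and logarithmic factors are omitted.

(a) **Local maxima.** If the sites are well spread, or if $m\gtrsim k$, all stationary points of the likelihood have loss $O(k/m)$. An example shows that some such condition is needed for general variance components.

(b) **Posterior computation.** For a Dirichlet stick-breaking prior, and true coefficients that have bounded sum and are at most exponentially small, a Metropolis chain becomes accurate in polynomial time from a start that ignores the data. The rate is $k/m$ under the conditions in (a). With a larger Dirichlet parameter it is $k^2/m$ for all sites and all $m$. No condition number of a covariance matrix enters.

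(c) **Arbitrary linear models.** Given bounds on the eigenvalues, a reweighted least squares algorithm has loss $O(k^{3/2}/m)$ for all $m$. The loss is $O(k/m)$ once $m$ is logarithmic in those bounds.

Section 2 gives the background. Sections 3, 4 and 5 treat (a), (b) and (c), and Section 6 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2 Mathematical Background

### 2.1 Spectral Representations and Linear Models

By Schoenberg (1942), the continuous isotropic covariance functions on $\mathbb S^d$ are the summable nonnegative combinations of the normalized Gegenbauer polynomials $c_n^{(d-1)/2}(\cos\theta)$, where $\theta$ is the great circle distance. For sites $x_1,\dots,x_N$, put

$$P_n=\big(c_n^{(d-1)/2}(\cos\theta(x_i,x_j))\big)_{i,j=1}^N .$$

We consider models

$$\Sigma(b)=\sum_{j=1}^k b_jA_j,\qquad b\in[0,\infty)^k, \tag{1}$$

with known positive semidefinite matrices $A_j$. These may be $P_0,\dots,P_K$ together with a nugget term $I$, or averages of the $P_n$ over bands of degrees.

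We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

### 2.2 A Relative Loss

For positive definite $\Sigma_0$ and $\Sigma$, let $\mu_1,\dots,\mu_N$ be the eigenvalues of $\Sigma^{-1}\Sigma_0$, and define

$$D(\Sigma_0,\Sigma)=\sum_{i=1}^N(\sqrt{\mu_i}-1)^2 .$$

If $Z\sim\mathcal N(0,\Sigma_0)$, this is the squared Wasserstein distance between the law of $\Sigma^{-1/2}Z$ and the standard normal law. Comparing terms gives

$$D\le 2\,\mathrm{KL}\le CD\,\{1+\log_+(1/\min_i\mu_i)\},$$

where KL is the Kullback–Leibler divergence of $\mathcal N(0,\Sigma_0)$ relative to $\mathcal N(0,\Sigma)$. By the chain rule, KL is the expected excess logarithmic score incurred by kriging a new replicate, site after site, with $\Sigma$ in place of $\Sigma_0$.

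A covariance that is wrong by a constant factor has loss of order $N$. When the $A_j$ are mutually orthogonal projections, the task is to estimate $k$ separate variances. The order $k/m$ therefore cannot be improved in general.

## 3 Statistical Model and Local Maxima

We observe independent vectors $Z^1,\dots,Z^m\sim\mathcal N(0,\Sigma_0)$, with $\Sigma_0$ positive definite. Up to a constant, the log-likelihood is

$$\ell(b)=-\frac m2\log\det\Sigma(b)-\frac12\sum_{a=1}^m (Z^a)^\top\Sigma(b)^{-1}Z^a .$$

We allow approximation error through the following assumption.

**(H)** There is $b^*\in[0,\infty)^k$ such that $\Sigma_*=\Sigma(b^*)$ satisfies $\Sigma_*\preceq\Sigma_0\preceq2\Sigma_*$.

Fix $\delta\in(0,1/2)$ and put

$$\beta=\|\Sigma_*^{-1/2}\Sigma_0\Sigma_*^{-1/2}-I\|_F^2,\qquad t=\lceil k\log(emN)+\log(1/\delta)\rceil .$$

For a correct model we may take $\beta=0$. Let $C_0$ be a sufficiently large absolute constant. Two situations play a special role.

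**(S) Spread sites.** Here $d\ge2$ and the components are $P_0,\dots,P_K,I$. The matrix $Y$ of orthonormal spherical harmonics of degree at most $K$, evaluated at the sites, is such that $Y^\top Y$ has condition number at most $\kappa$.

**(R) Replicates.** The sites and components are arbitrary, and $m\ge C_0t$.

Condition (S) is a Marcinkiewicz–Zygmund inequality. It holds for quasi-uniform sites when $K$ is at most a small multiple of $N^{1/d}$ (Mhaskar, Narcowich and Ward, 2001). It puts no restriction on the coefficients. Under (S), the constants $c,C$ may depend on $\kappa$ and $\delta$.

The key fact is that, away from the truth, the likelihood increases in the direction of the truth.

**Proposition 1.** *Assume (H). With probability at least $1-\delta$, for all $b\in(0,\infty)^k$,*

$$\langle\nabla\ell(b),b^*-b\rangle\ge\frac m{16}D(\Sigma_*,\Sigma(b))-C(t+m\beta)-C_0t\sum_{j=1}^k\frac{b_j^*}{b_j}. \tag{2}$$

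*Under (S) or (R) the last term may be omitted, and (2) then holds for all $b\in[0,\infty)^k$ with $\Sigma(b)\succ0$.*

Let $\mathcal B$ be any convex subset of $\{b\in[0,\infty)^k:\Sigma(b)\succ0\}$ that contains $b^*$. For example, $\mathcal B$ may fix the variance. Call $\hat b\in\mathcal B$ *stationary* if $\langle\nabla\ell(\hat b),b-\hat b\rangle\le0$ for all $b\in\mathcal B$. All local maxima are stationary, including those on the boundary.

**Theorem 2.** *Assume (H), and either (S) or (R). With probability at least $1-\delta$, every stationary point satisfies*

$$D(\Sigma_0,\Sigma(\hat b))\le C\,(t/m+\beta).$$

For one realization at well-spread sites under a correct model, every local maximum thus has total loss $O(K\log N)$. The corresponding statement for arbitrary components is false.

**Proposition 3.** *For each $\gamma\in(0,2)$ there are correct models (1), with $m=1$ and $N\asymp k^{1+\gamma/2}$, whose likelihood has a local maximum of loss at least $cN$, with probability tending to one as $k\to\infty$.*

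## 4 The Posterior and Its Exploration from a Cold Start

### 4.1 Defining the Prior and the Chain

Let $b_1,\dots,b_k$ be independent gamma variables with shape $\eta$ and rate $k\eta$. Their sum has mean one. The normalized coefficients are Dirichlet distributed, so they have a stick-breaking representation with independent $\mathrm{Beta}(\eta,(k-j)\eta)$ sticks.

We use a Metropolis chain for the exact posterior of $u=\log b$, started at $b^{(0)}=(1/k,\dots,1/k)$. Each step selects a coordinate uniformly and proposes an increment uniform on $[-h,h]$. A step costs one evaluation of the likelihood.

**Theorem 4.** *Assume (H), with $\sum_jb_j^*\le2$ and $\min_jb^*_j\ge e^{-L}$ for some $L\ge0$. Suppose that either*

- *$\eta\ge2+C_0t$, the sites and $m$ being arbitrary; or*
- *$\eta\ge2$, and (S) or (R) holds.*

*Put $\varepsilon^2=(t+k\eta)/m+\beta$. For data in an event of probability at least $1-\delta$, the following hold.*

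1. *Every critical point of the posterior density on $(0,\infty)^k$ has $D(\Sigma_0,\Sigma(b))\le C\varepsilon^2$.*
2. *The posterior mean of $D(\Sigma_0,\Sigma(b))$ is at most $C\varepsilon^2$.*
3. *For suitable constants $c,C$, let $h=c\{mNk\eta(L+2)/\delta\}^{-C}$ and $T=\lceil6k(L+2)/h^2\rceil$. If $i$ is drawn independently and uniformly from $\{0,\dots,T-1\}$, then*

$$P\{D(\Sigma_0,\Sigma(b^{(i)}))>x\varepsilon^2\mid\text{data}\}\le C/x+\delta\qquad\text{for all }x>0 .$$

With the smallest allowed $\eta$, the rate is $t/m+\beta$ under (S) or (R), and $kt/m+\beta$ in general. The proof uses the Itakura–Saito divergence between $b^*$ and $b$ as a Lyapunov function. The likelihood's contribution to its drift is exactly minus the left side of (2).

### 4.2 Infinite Expansions and Irregular Sites

The next consequence concerns one exactly observed realization. The sites may be confined to land, or even to a curve.

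**Corollary 5.** *Let $d=2$ and $m=1$, and fix $\delta$ and $a>0$. Suppose that the true correlation function has positive Schoenberg coefficients $p_n$ with*

$$\sup_n\,(n+1)\,|\log(p_{n+2}/p_n)|<\infty,$$

*and that $\sin\theta(x_i,x_j)\ge N^{-a}$ for $i\ne j$. There are components and a prior, not depending on $(p_n)$, for which Theorem 4 holds for large $N$ with $L=O(\log N)$ and*

$$\varepsilon^2/N=O(N^{-1/2}\log^{3/2}N).$$

*In particular, the length of the chain is polynomial in $N$.*

The condition on $(p_n)$ holds for the Legendre–Matérn family used by Porcu et al. (2021). It also allows the decay exponent to vary with the degree.

## 5 A Sharper Estimator for Arbitrary Sites

On $\mathbb S^2$ the harmonics outnumber the sites only when $K$ exceeds about $\sqrt N$. A bound of order $K^2$ says nothing in that range. The following theorem reaches it, and also reduces the number of replicates needed for the rate $k/m$.

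**Theorem 6.** *Let $A_1,\dots,A_k$ be arbitrary symmetric matrices whose span contains $\Sigma_0$. Suppose that $R^{-1}I\preceq\Sigma_0\preceq RI$ for a known $R\ge3$, and put $\Lambda=\log(mNR/\delta)$. A randomized algorithm, using a number of arithmetic operations and eigendecompositions polynomial in $m,N,k,\Lambda$, returns a positive definite $\hat\Sigma$ such that, with probability at least $1-\delta$,*

$$D(\Sigma_0,\hat\Sigma)\le C\Lambda^5\times\begin{cases}k^{3/2}/m&\text{for every }m\ge1,\\ k/m&\text{if }m\ge9\log R.\end{cases}$$

*The matrix $\hat\Sigma$ need not belong to the model. If $\Sigma_0$ has the form (1), one further nonnegative least squares fit gives $\hat b\ge0$ for which the same bounds hold for $\sum_i\min\{1,(\lambda_i-1)^2\}$, where the $\lambda_i$ are the eigenvalues of $\Sigma_0^{-1}\Sigma(\hat b)$.*

If $R$ is polynomial in $N$, one realization therefore gives vanishing loss per site for correct models with almost $N^{2/3}$ coefficients.

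## 6 Conclusion and Discussion

These results exploit the linearity of the Schoenberg expansion. The segment from any candidate covariance to $\Sigma_*$ stays inside the model, which is not true of curved parametric families.

Several limits should be kept in mind. Theorem 4 concerns Dirichlet sticks and does not cover the GEM prior of Porcu et al. (2021). It proves that the chain is accurate, not that it mixes, and its step size is conservative. All losses concern the covariance at the sampled sites. Finally, we do not know whether the exponent $3/2$ can be lowered to $1$ in polynomial time for one realization and arbitrary components.

## Supplementary Material

### A Proof of Proposition 1

Stack the replicates into $z\in\mathbb R^\nu$, where $\nu=mN$, and replace each matrix by its $m$-fold block diagonal copy. Then $g=\Sigma_*^{-1/2}z$ has covariance $\Gamma$ with $I\preceq\Gamma\preceq2I$ and $\|\Gamma-I\|_F^2=m\beta$. Put

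$$W=\Sigma_*^{-1/2}\Sigma(b)\Sigma_*^{-1/2},\qquad M=W^{-1}.$$

Let $\mu_1\ge\dots\ge\mu_\nu$ be the eigenvalues of $M$, and set $\mu_i=0$ for $i>\nu$. Write $D_*=D(\Sigma_*,\Sigma(b))$ for the unstacked loss, and define

$$\chi(\mu)=\frac{(\mu-1)^2}{\mu+1},\qquad \Delta=\sum_{i\le\nu}\chi(\mu_i)\ge mD_*,\qquad \tau=\sum_{i\le t}(1+\mu_i).$$

**Lemma A.** *Let $F:\mathbb R^{k+1}\to\mathbb R^p$ be polynomial of degree at most $3\nu$, with $p\le\nu^2$. Let $\omega$ be a norm such that, for some $w>0$, $\omega(e_i)=w$ for all coordinate vectors and $\omega(x)\ge w|x|_\infty$. Suppose that $P\{|\langle x,\zeta\rangle|>\omega(x)\}\le2e^{-s}$ for each $x$. Then, outside an event of probability $(C\nu)^{Ck}e^{-s}$,*

$$|\langle F(v),\zeta\rangle|\le3\,\omega(F(v))\quad\text{for all }v .$$

*Proof.* Any $r$ polynomials of degree at most $q$ in $k+1$ variables have at most $(Cqr)^{k+1}$ sign vectors in $\{-,0,+\}^r$ (Warren, 1968; Pollack and Roy, 1993). Apply this to the polynomials $F_i-(j/p)F_{i'}$, for integers $|j|\le p$.

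When $F(v)\neq0$, its sign vector determines a coordinate of largest modulus. It also determines the ratio of every coordinate to that one, within $1/p$. Divide by that coordinate and choose one representative for each sign vector. Every normalized value $x$ is then within $\ell^1$ distance one of a representative $x'$.

Take a union bound over the representatives and the $e_i$. It gives

$$|\langle x,\zeta\rangle|\le\omega(x')+w\le\omega(x)+2w\le3\omega(x).\qquad\square$$

We use the lemma with $s=Ct$, so that the exceptional probability is at most $\delta4^{-k}/8$.

**Step 1: a general inequality.** Differentiation gives

$$2\langle\nabla\ell(b),b^*-b\rangle=g^\top(M^2-M)g-\operatorname{tr}(M-I).$$

Let

$$f(\mu)=\mu-1+\tfrac12\chi(\mu),\qquad f_a=\frac{af}{a+f}=f-\frac{f^2}{a+f}\quad(a\ge36).$$

Then $f$ has the sign of $\mu-1$, $|f|\le\frac32|\mu-1|$, and $\mu^2-\mu\ge\frac12(\mu-1)^2+f_a(\mu)$.

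Put $U=(I-W)(3I+W)$. The matrix $H=f_a(M)$ is a scalar multiple of

$$U\operatorname{adj}\{2aW(I+W)+U\},$$

which is polynomial of degree at most $3\nu$ in $(b,a)$. For a fixed matrix $X$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds $|g^\top Xg-\operatorname{tr}(X\Gamma)|$ by $C(\sqrt s\|X\|_F+s\|X\|)$, with probability at least $1-2e^{-s}$. Lemma A therefore gives, simultaneously for all $b$ and $a$,

$$g^\top Hg\ge\operatorname{tr}(H\Gamma)-C(\sqrt t\,\|H\|_F+t\|H\|). \tag{3}$$

We may also assume $|g|^2\le C(\nu+t)$.

Choose $a=36(1+\mu_t)$, so that $ta\le36\tau$. We need three estimates.

- For $i>t$ we have $f(\mu_i)^2\le a\chi(\mu_i)/16$, hence $f^2/(a+f)\le\chi/8$ at $\mu_i$. For $i\le t$ this quotient is at most $\frac32(1+\mu_i)$. Thus $\operatorname{tr}H-\operatorname{tr}(M-I)\ge\frac38\Delta-\frac32\tau$.
- We have $|f_a|\le a$ and $f_a^2\le Ca\chi$. For the second bound, use $|f_a|\le2|f|$ when $\mu\le2$, and $f_a^2\le af$ when $\mu>2$. The error term in (3) is therefore at most $\Delta/16+C\tau$.
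- Since $\Gamma\succeq I$, and $f_a^2\le18\chi$ where $f_a<0$, we have $\operatorname{tr}\{H(\Gamma-I)\}\ge-\sqrt{18\Delta m\beta}\ge-\Delta/16-Cm\beta$.

Together these give, with an absolute constant $C_1$,

$$2\langle\nabla\ell(b),b^*-b\rangle\ge\tfrac12|(M-I)g|^2+\tfrac m4D_*-C_1(\tau+m\beta). \tag{4}$$

**Step 2: arbitrary sites.** Since the $A_j$ are positive semidefinite, $\mu_1\le\max_jb_j^*/b_j$. Hence $\tau\le t+t\sum_jb_j^*/b_j$, which proves (2). Also $\mu_1\le2+2D_*$, so $\tau\le t(3+2D_*)$. Under (R), with $C_0\ge16C_1$, the term in $D_*$ is absorbed in (4).

**Step 3: spread sites.** We show that, under (S), uniformly in $b$,

$$\tau\le C\big(t+\sqrt t\,|(M-I)g|\big). \tag{5}$$

This gives $C_1\tau\le\frac12|(M-I)g|^2+Ct$, and (4) finishes the proof.

*Coordinates.* Replace each replicate by its least squares coefficients on $Y$ and by orthonormal coordinates of its residual. Let $d_n\ge2n+1$ be the dimension of the harmonics of degree $n$, and let $b_I$ be the nugget coefficient. By the addition theorem, the model covariance becomes

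$$\{\operatorname{diag}(b_nI_{d_n}/d_n)+b_I(Y^\top Y)^{-1}\}\oplus b_II .$$

After stacking, it lies between $S(b)$ and $\kappa S(b)$, where $S(b)$ is diagonal and constant on each of at most $k$ fixed blocks. Apart from the residual block, these have sizes $md_n$.

Rescale the blocks so that $S(b^*)=I$. Write $Q=\Sigma(b)^{-1}$, $Q_*=\Sigma_*^{-1}$ and $S(b)^{-1}=\operatorname{diag}(\varrho_i)$. Then

$$\kappa^{-1}\operatorname{diag}(\varrho)\preceq Q\preceq\operatorname{diag}(\varrho),\qquad I\preceq\operatorname{cov}z\preceq2\kappa I,\qquad |(M-I)g|\ge|(Q-Q_*)z| .$$

Let $t'=\min(\nu,C_2t)$, where the integer $C_2\ge2$ is chosen below. Let $J$ index the $t'$ largest $\varrho_i$, with ties broken by a fixed order that lists the blocks consecutively. Then $J$ is a union of blocks and at most one initial segment of a block, so it has at most $k2^k$ possible values. With $\Theta=\sum_{i\in J}\varrho_i$ we have $\tau\le t+\kappa\Theta$.

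*The data are not small on $J$.* For a fixed index set $E$, Anderson's inequality and the chi-square bound give

$$P(|z_E|^2\le c_1|E|)\le(ec_1)^{|E|/2}.$$

Choose $c_1=c_1(\delta)$ small. Since $d_n\ge2n+1$ and $t\ge\log\nu$, with probability at least $1-\delta/4$ we have $|z_E|^2\ge c_1|E|$ for all blocks and all initial segments of length at least $t$. A shorter proper segment in $J$ carries at most half of $\Theta$, because it has the smallest values of $\varrho$. Therefore

$$\sum_{i\in J}\varrho_iz_i^2\ge c_1\Theta/2 .$$

*The other coordinates cannot cancel this.* For each possible $J$, put $v=\mathbb E(z\mid z_J)$ and $\zeta=z-v$. The vector $\zeta$ vanishes on $J$, is independent of $v$, and has covariance at most $2\kappa I$. Conditionally on $v$, apply Lemma A to $b\mapsto(\operatorname{adj}\Sigma(b)\,v)_{J^c}$, and take a union bound over $J$. For all $b$ and $J$,

$$|\langle\zeta,Qv\rangle|\le C_3\sqrt t\,|(Qv)_{J^c}|, \tag{6}$$

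where $C_3$ depends only on $\kappa$. The covariance of $v$ has rank at most $t'$ and norm at most $2\kappa$. A further union bound thus gives $|v|^2\le Ct$ for all $J$, outside an event of probability $\delta/8$.

For the set $J$ associated with $b$, the Cauchy–Schwarz inequality and $v_J=z_J$ give

$$|(Qv)_{J^c}|^2\le\frac{\Theta}{t'}\,v^\top Qv,\qquad v^\top Qv\ge\frac{c_1\Theta}{2\kappa}.$$

Take $C_2\ge8\kappa C_3^2/c_1$. Then $|\langle\zeta,Qv\rangle|\le\frac12v^\top Qv$; if $t'=\nu$, this is trivial because $\zeta=0$. Hence $v^\top Qz\ge c_1\Theta/(4\kappa)$.

Applying (6) at $b^*$ gives $|v^\top Q_*z|\le Ct$. Consequently

$$c_1\Theta/(4\kappa)\le Ct+|v|\,|(Q-Q_*)z|,$$

which proves (5). $\square$

### B Proofs of Theorem 2 and Proposition 3

*Proof of Theorem 2.* Use unstacked matrices, and let $X=\Sigma^{-1/2}\Sigma_*^{1/2}$. The Frobenius distances of $X$ and $X\Gamma^{1/2}$ from the orthogonal group are $D(\Sigma_*,\Sigma)^{1/2}$ and $D(\Sigma_0,\Sigma)^{1/2}$. For orthogonal $O$,

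$$\|X\Gamma^{1/2}-O\|_F\le\sqrt2\,\|X-O\|_F+\|\Gamma^{1/2}-I\|_F .$$

It follows that

$$D(\Sigma_0,\Sigma)\le4D(\Sigma_*,\Sigma)+\beta . \tag{7}$$

At a stationary point the left side of (2) is nonpositive. Proposition 1 and (7) give the result. $\square$

*Proof of Proposition 3.* Let $p=k-2$, $\epsilon=p^{-\gamma}$, $q=\lfloor c_2p^{1+\gamma/2}\rfloor$ and $N=p+2q$. Take $\Sigma_0=I$. The components are $e_je_j^\top$ for $j\le p$, the matrix $A=\epsilon I_p\oplus I_q\oplus2I_q$, and $I$.

Maximize the likelihood on the face where the coefficient of $I$ is zero. If $A$ has coefficient $x$, the best variance for coordinate $j\le p$ is $s_j=\max(z_j^2,\epsilon x)$. These coordinates contribute at most $p/2$ in absolute value to the derivative of the profile log-likelihood in $\log x$. The others contribute $q(\bar x/x-1)$, where $\bar x\to3/4$ in probability. Since $p=o(q)$, a maximizer exists and $x\to3/4$ in probability. Its loss is at least $cN$.

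At this point the derivative in the direction $I$ is $\frac12\sum_i(z_i^2/s_i^2-1/s_i)$, where the $s_i$ are the fitted variances. The first $p$ terms are nonpositive. With probability tending to one, at least $cp\sqrt\epsilon$ of them have $z_j^2\le\epsilon/4$, and each such term is at most $-c/\epsilon$. The last $2q$ terms sum to at most $Cq$.

For small $c_2$ the derivative is strictly negative. The maximizer on the face is then a local maximum on the whole orthant. $\square$

### C Proofs of Theorem 4 and Corollary 5

Work on the event of Part A, and put $\rho_j=b_j^*/b_j$. Under either hypothesis on $\eta$, (2) gives

$$\langle\nabla\ell,b^*-b\rangle+(\eta-2)\sum_j\rho_j\ge\frac m{16}D_*-C(t+m\beta). \tag{8}$$

By (7), it suffices to prove each assertion for $D_*$.

*Part 1.* At a critical point,

$$\langle\nabla\ell,b^*-b\rangle=-(\eta-1)\sum_j(\rho_j-1)+k\eta\sum_j(b_j^*-b_j).$$

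The left side of (8) is therefore at most $3k\eta$.

*Part 2.* The posterior is proper almost surely, by Fubini's theorem. In the coordinates $u$, its density is proportional to $e^{F}$, where

$$F=\ell+\eta\sum_j u_j-k\eta\sum_j b_j .$$

Define $\mathcal G=\sum_j\{\partial_j^2+(\partial_jF)\partial_j\}$, with derivatives in $u$, and

$$V=\sum_j(\rho_j-\log\rho_j)\ge\tfrac12\sum_j\rho_j .$$

Since $\partial_jV=1-\rho_j$ and $\partial_j^2V=\rho_j$,

$$\mathcal GV=-\langle\nabla\ell,b^*-b\rangle-(\eta-1)\sum_j\rho_j+k\eta+k\eta\sum_j(b_j^*-b_j).$$

By (8),

$$\mathcal GV+\sum_j(1+\rho_j)\le-\frac m{16}D_*+B,\qquad B=Cm\varepsilon^2 . \tag{9}$$

The sublevel sets of $V$ are compact. Let $\phi$ be smooth, nondecreasing, concave and eventually constant. Integration by parts shows that $\mathcal G\phi(V)$ has posterior mean zero. Also $\mathcal G\phi(V)\le\phi'(V)\mathcal GV$. Hence $\phi'(V)(mD_*/16-B)$ has nonpositive posterior mean. Now let $\phi'\uparrow1$.

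*Part 3.* In stacked notation, let $y=\Sigma^{-1/2}z$ and $M_j=b_j\Sigma^{-1/2}A_j\Sigma^{-1/2}$, so that $0\preceq M_j\preceq I$. Then

$$2\partial_j\ell=y^\top M_jy-\operatorname{tr}M_j,\qquad 2\partial_j^2\ell=y^\top(M_j-2M_j^2)y-\operatorname{tr}(M_j-M_j^2).$$

Thus $|\partial_jF|$ and $|\partial_j^2F|$ are at most

$$\Phi=|y|^2+\nu+\eta+k\eta V_2,\qquad V_2=\sum_jb_j .$$

Along a proposal, $\Phi$ changes by a factor of at most $e$. If $h\Phi\le1$, an increment $w$ in coordinate $j$ is accepted with probability $1+\min(0,w\,\partial_jF)+O(\Phi^2w^2)$.

We have $\mathbb Ew^2=h^2/3$ and $\mathbb E\{w\min(0,w\,\partial_jF)\}=h^2\partial_jF/6$. By Taylor expansion, the expected one-step changes of $V$ and $V_2$ are

$$\frac{h^2}{6k}\Big\{\mathcal GV+O(h\Phi^2)\sum_j(1+\rho_j)\Big\}\quad\text{and}\quad\frac{h^2}{6k}\big\{\mathcal GV_2+O(h\Phi^2)V_2\big\}.$$

Suppose that $h\Phi^2$ is below a small absolute constant. By (9), the first bracket is at most $-mD_*/16+B$. The second is at most

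$$\sum_jb_j(|y|^2+\eta+2-k\eta b_j)\le k(|y|^2+\eta+2)^2 .$$

Let $s=Th^2/(6k)\in[L+2,L+3]$. Initially $V\le ks$ and $V_2=1$. Define successively

$$v_1=2s(k+B)/\delta,\qquad q=Cv_1(\nu+t),\qquad v_2=2\{1+sk(q+\eta+2)^2\}/\delta .$$

Let $\vartheta$ be the first time at which $V>v_1$ or $V_2>v_2$. Before $\vartheta$,

$$|y|^2=g^\top Mg\le2V|g|^2\le q .$$

Since $\beta\le N$, it follows that $\Phi$ is bounded before $\vartheta$ by a fixed polynomial in $mNk\eta(L+2)/\delta$. The stated choice of $h$ makes both drift bounds valid up to that time.

Optional stopping and Markov's inequality, applied to $V$ and to $V_2$, give $P(\vartheta\le T)\le\delta$. Summing the first drift bound and using $V\ge0$ gives

$$\frac m{16}\,\mathbb E\big\{D(\Sigma_*,\Sigma(b^{(i)}))\,\mathbb 1_{\{i<\vartheta\}}\big\}\le k+B .$$

Markov's inequality completes the proof. $\square$

*Proof of Corollary 5.* Constants here may depend on $a$, $\delta$ and $(p_n)$. Put $\epsilon=(N^{-1}\log^3N)^{1/4}$. Group the degrees $n<N^{a+4}$ by parity and by the value of $\lfloor\epsilon^{-1}\log(n+1)\rfloor$. The components are the averages of $P_n$ over the groups, together with $I$. Thus $k\le C\epsilon^{-1}\log N$.

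Within a group, $\log p_n$ varies by at most $C\epsilon$. Give the group the coefficient equal to its size times its smallest $p_n$.

For $n\ge N^{a+4}$, Bernstein's inequality for Legendre polynomials, $|c_n^{1/2}(\cos\theta)|\le(n\sin\theta)^{-1/2}$, gives $\|P_n-I\|\le1/N$. Give $I$ the coefficient $(1-1/N)\sum_{n\ge N^{a+4}}p_n$.

Then $\Sigma_*\preceq\Sigma_0\preceq(1+C\epsilon)\Sigma_*$, so $\beta\le CN\epsilon^2$. Also $\sum_jb_j^*\le1$, and $b_j^*\ge N^{-C}$ because $p_n\ge c(n+1)^{-C}$. With $\eta=2+C_0t$,

$$\varepsilon^2\le C(\epsilon^{-2}\log^3N+N\epsilon^2)\le C\sqrt N\log^{3/2}N.\qquad\square$$

### D Proof of Theorem 6

We may assume that the $A_j$ are linearly independent, so $k\le N^2$. The algorithm has rounds $0,\dots,T$, where now $T=\lceil7\log R\rceil$. It maintains a positive definite matrix $S$, intended to dominate $\Sigma_0$, and starts from $S=RI$. Put $\omega=1/(256mN)$. The parameters $r,\sigma,m'$ are chosen in Step 4.

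**Step 1: trimming.** Given $S$, let $\mathcal L$ be the span of the matrices $S^{-1/2}A_jS^{-1/2}$. It contains $M=S^{-1/2}\Sigma_0S^{-1/2}$. For an orthogonal projection $P$, equip $\mathcal L$ with the quadratic form

$$\|PXP\|_F^2+\omega\|X\|_F^2 .$$

Let $F_1,\dots,F_k$ be an orthonormal basis for this form, and put $E_i=PF_iP$. Start with $P=I$. As long as some unit vector $v$ in the range of $P$ has $\sum_i|E_iv|^2>1/r$, replace $P$ by $P-vv^\top$ and recompute the basis.

A replacement lowers the form at $X$ by at least $|PXPv|^2$. In the old basis, the new Gram matrix has trace at most $k-1/r$, and so has determinant at most $e^{-1/r}$. The form always lies between $\omega$ and $1+\omega$ times the squared Frobenius norm. The loop therefore stops with

$$\operatorname{rank}(I-P)\le q:=rk\log(1+1/\omega),\qquad \sum_iE_i^2\preceq I/r . \tag{10}$$

For $x\in\mathbb R^k$, write $E(x)=\sum_ix_iE_i$. Then $\|E(x)\|_F\le|x|$ and $\|E(x)\|\le|x|/\sqrt r$.

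**Step 2: one round.** Take $m'$ replicates, put $y_a=S^{-1/2}Z^a$, and draw a fresh standard normal vector $\gamma\in\mathbb R^k$. Compute

$$s_i=\frac1{m'}\sum_ay_a^\top E_iy_a+\sigma\gamma_i=\operatorname{tr}(E_iM)+\xi_i+\sigma\gamma_i,\qquad \hat M=E(s),$$

where the second equality defines $\xi$. The next matrix is $S^+=S^{1/2}US^{1/2}$, with

$$U=2\hat M_++\tfrac14P+2(I-P).$$

Here $\hat M_+$ is the positive part of $\hat M$.

Suppose that $S\succeq\Sigma_0$, that is, $M\preceq I$. Expanding $M$ in the basis $(F_i)$ gives

$$PMP=\sum_i\{\operatorname{tr}(E_iM)+\omega\operatorname{tr}(F_iM)\}E_i .$$

The matrices $\sqrt\omega F_i$ have Frobenius Gram matrix at most $I$. Hence the contribution of the terms in $\omega$ has Frobenius norm at most $\sqrt{\omega N}=1/(16\sqrt m)$.

Call the round *successful* if $\|E(\xi+\sigma\gamma)\|\le1/16$. In that case $\|\hat M-PMP\|\le1/8$, so

$$PMP-P/8\preceq\hat M_+\preceq PMP+P/4 .$$

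Since $M\preceq2PMP+2(I-P)$ and $PMP\preceq2M+2(I-P)$, we obtain

$$M\preceq U\preceq4M+\tfrac34I+6(I-P).$$

Successful rounds thus preserve $S\succeq\Sigma_0$. As $(3/4)^TR^2\le1$, after $T$ such rounds

$$\Sigma_0\preceq S\preceq17\Sigma_0+X,\qquad X\succeq0,\quad\operatorname{rank}X\le Tq . \tag{11}$$

**Step 3: concentration for fixed $S$.** Let $S\succeq\Sigma_0$ be nonrandom, and suppose $rm'\ge p\ge\Lambda$. We claim that, with probability at least $1-2e^{-p}$,

$$\|E(\xi)\|^2\le\frac{C\Lambda p}{rm'},\qquad |\xi|^2\le G:=\frac{C\Lambda(k+p)}{m'} . \tag{12}$$

We use the following result (Tropp, 2015, Theorem 4.1.1). A centered Gaussian $d_1\times d_2$ matrix $B$ satisfies

$$\mathbb E\|B\|\le\big\{2\log(d_1+d_2)\max(\|\mathbb EBB^\top\|,\|\mathbb EB^\top B\|)\big\}^{1/2}.$$

Let $(y_a')$ be an independent copy of $(y_a)$. Let $B$ be the $m'N\times k$ matrix whose $i$th column stacks the vectors $E_iy_a'$. By Step 1,

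$$\mathbb EB^\top B\preceq m'I,\qquad \mathbb EBB^\top\preceq I/r .$$

Moreover, $\|B\|$ is an $r^{-1/2}$-Lipschitz function of the underlying standard normal variables. Gaussian concentration gives $(\mathbb E\|B\|^p)^{1/p}\le C\sqrt{m'\Lambda}$.

Now use the identity $y^\top Ey-y'^\top Ey'=(y+y')^\top E(y-y')$, whose two factors are independent. By Jensen's inequality, the $p$th moment of any seminorm of $\xi$ is at most that of $2B^\top y/m'$, where $y$ stacks the $y_a$. Given $B$, this vector is Gaussian with covariance at most $4\|B\|^2I/m'^2$.

It follows that the $L^p$ norm of any seminorm of $\xi$ is at most $C\sqrt{\Lambda/m'}$ times that of $\gamma$. The same matrix bound and Gaussian concentration give

$$(\mathbb E\|E(\gamma)\|^p)^{1/p}\le C\sqrt{p/r},\qquad(\mathbb E|\gamma|^p)^{1/p}\le C\sqrt{k+p}. \tag{13}$$

Markov's inequality proves (12).

**Step 4: all rounds succeed.** Suppose first that $m\ge9\log R$, so that $m\ge T+1$. Use disjoint batches of $m'=\lfloor m/(T+1)\rfloor$ replicates, and take $\sigma=0$, $p=C\Lambda$ and $r=C\Lambda p/m'$. Each batch is independent of the current $S$. By (12), all rounds succeed with probability at least $1-\delta$. In this case $(T+1)q\le Ck\Lambda^5/m$.

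For general $m$, use all the replicates in every round. Take

$$m'=m,\qquad p=C\sqrt k\,\Lambda,\qquad\sigma^2=2(T+1)G/p,\qquad r=C\Lambda(p/m+\sigma^2).$$

Then $\sigma^2\le C\sqrt k\Lambda^2/m$, $r\le C\sqrt k\Lambda^3/m$ and $(T+1)q\le Ck^{3/2}\Lambda^5/m$.

Now $S$ depends on the data, through the earlier vectors $s$. We compare two joint laws of the data and of these vectors:

- under $\mathbb Q$, the term $\xi$ is omitted from $s$ in every round;
- under $\tilde{\mathbb P}$, it is omitted only when $|\xi|^2>G$.

Let $\mathcal F$ be the event that some round has $S\succeq\Sigma_0$ and violates (12). Under $\mathbb Q$, the matrices $S$ are independent of the data. Hence $\mathbb Q(\mathcal F)\le2(T+1)e^{-p}$.

Given the data and the past, each round differs under the two laws by a Gaussian shift of squared length at most $G$. Therefore

$$\mathbb E_{\mathbb Q}(d\tilde{\mathbb P}/d\mathbb Q)^2\le e^{(T+1)G/\sigma^2}=e^{p/2}.$$

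By the Cauchy–Schwarz inequality, $\tilde{\mathbb P}(\mathcal F)\le\sqrt{2(T+1)}\,e^{-p/4}\le\delta/2$.

Each $\gamma$ is independent of the past. By (13), with $C\Lambda$ in place of $p$, with $\tilde{\mathbb P}$-probability at least $1-\delta/2$ all rounds satisfy

$$\sigma\|E(\gamma)\|\le1/32,\qquad|\gamma|^2\le C(k+\Lambda).$$

On this event and outside $\mathcal F$, induction shows that every round succeeds and that $\xi$ is never omitted. The actual algorithm, run with the same data and noise, then coincides with the one under $\tilde{\mathbb P}$.

**Step 5: the output.** Let $\mathcal E$ be the applicable bound in the theorem, and use $S,P,M,\hat M$ from round $T$. On the event just constructed,

$$\|\hat M-PMP\|_F^2\le3(|\xi|^2+\sigma^2|\gamma|^2+\omega N)\le C\mathcal E,\qquad\|M-PMP\|_F^2\le2q .$$

Obtain $\tilde M$ by clipping the eigenvalues of $\hat M$ to $[1/17,1]$, and set $\hat\Sigma=S^{1/2}\tilde MS^{1/2}$. Clipping is the Frobenius projection onto a convex set, and so is a contraction. By (11), $M\preceq I$, and $M$ has at most $Tq$ eigenvalues below $1/17$. Hence $\|\tilde M-M\|_F^2\le C\mathcal E$, and

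$$D(\Sigma_0,\hat\Sigma)\le\|\tilde M^{-1/2}(M-\tilde M)\tilde M^{-1/2}\|_F^2\le C\mathcal E .$$

For the last assertion, write $M(b)=S^{-1/2}\Sigma(b)S^{-1/2}$, and let $\hat b$ minimize $\|PM(b)P-\hat M\|_F$ over $b\ge0$. Then $\|P(M(\hat b)-M)P\|_F^2\le C\mathcal E$.

By (10) and (11), the range of $P$ contains a subspace $\mathcal V$, of codimension at most $(T+1)q$ in $\mathbb R^N$, on which $x^\top Mx\ge|x|^2/17$. The compression of $M^{-1/2}(M(\hat b)-M)M^{-1/2}$ to $M^{1/2}\mathcal V$ thus has squared Frobenius norm at most $C\mathcal E$. Eigenvalue interlacing gives

$$\sum_i\min\{1,(\lambda_i-1)^2\}\le C\mathcal E+2(T+1)q\le C\mathcal E.\qquad\square$$
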